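# An inertial Tseng type method for zeros of nonmonotone sums beyond the threshold ρν < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $0\in Ax+Bx$ in a Hilbert space, where $B$ is maximal monotone and $A$ is $\nu$-Lipschitz but not necessarily monotone. We assume that solutions exist and that $A+B$ is $\rho$-cohypomonotone or, more generally, is demiclosed at zero and satisfies a weak Minty inequality with constant $\rho$ at every solution. The usual restriction $\rho\nu<1$ is replaced by the weaker requirement that $A+B$ have no approximate eigenvalue in $[-\nu,-1/\rho]$, which allows $\rho\nu$ to be arbitrarily large. With suitable parameters, an inertial viscosity Tseng type method then converges strongly at a bounded cost per iteration. In the cohypomonotone case it attains the residual rate $O(1/n)$. The cost per iteration can be exponential in the reciprocal of a spectral gap. We show that in infinite dimension no deterministic method avoids this dependence, and that one approximate eigenvalue in the interval rules out any uniform complexity bound for such methods.

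## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\nu$-Lipschitz and let $B:H\to2^H$ be maximal monotone. We study the problem of finding $x^*\in H$ with
$$0\in Ax^*+Bx^*. \tag{1.1}$$
Write $M=A+B$, $\Omega=M^{-1}0$ and $J^B_\lambda=(I+\lambda B)^{-1}$. A method is called *explicit* if it accesses $M$ only through values of $A$ and resolvents of $B$.

In 2000, Tseng [22] introduced the forward-backward-forward method for monotone $A$. In 2024, Petrot, Khonchaliew and Suwannaprapa [18], extending [9], combined it with inertia and a viscosity term:
$$\begin{aligned}
z_n&=x_n+\mu_n(x_n-x_{n-1}),& w_n&=J^B_{\lambda_n}(z_n-\lambda_nAz_n),\\
y_n&=w_n-\lambda_n(Aw_n-Az_n),& x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n.
\end{aligned}\tag{1.2}$$
Here $f$ is a contraction, $\alpha_n+\beta_n+\delta_n=1$, and $\lambda_{n+1}=\min\{\lambda_n,\theta\|z_n-w_n\|/\|Az_n-Aw_n\|\}$ with $\theta\in(0,1)$. Their main theorem assumes that $A$ is monotone, $\Omega\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\beta_n>0$, $\inf\delta_n>0$ and $\mu_n\|x_n-x_{n-1}\|=o(\alpha_n)$. It concludes that $x_n$ converges strongly to the point $p=P_\Omega f(p)$.

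Two substitutes for monotonicity have been widely studied. For $\rho\ge0$, the operator $M$ is *$\rho$-cohypomonotone* if
$$\langle v-v',x-x'\rangle\ge-\rho\|v-v'\|^2,\qquad\forall v\in Mx,\ v'\in Mx'. \tag{1.3}$$
It satisfies the *weak Minty inequality* at $q\in\Omega$ if
$$\langle v,x-q\rangle\ge-\rho\|v\|^2,\qquad\forall x\in H,\ v\in Mx. \tag{1.4}$$
Proximal methods handle (1.3) for every $\rho$, provided that exact or approximate resolvents of the whole sum $M$ are supplied; see [3, 8], and [10] for a strongly convergent version.

For explicit methods, the theory has advanced by enlarging the permitted range of $\rho\nu$. In 2021, Diakonikolas, Daskalakis and Jordan [4] treated $\rho\nu<1/8$ with $B=0$. The range $\rho\nu<1/2$ was reached by Lee and Kim [11], Pethick et al. [16] and Cai, Oikonomou and Zheng [2]. Fan, Li and Chen [6] obtained $\rho\nu<1-1/e$.

In 2024, Alacaoglu, Kim and Wright [1] reached $\rho\nu<1$. They obtain a residual $\varepsilon$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations under (1.3), and with $O(\varepsilon^{-2}\log\varepsilon^{-1})$ evaluations when (1.4) holds at one solution. Pethick, Mavrothalassitis and Cevher [17] removed the logarithm from the second bound. These two papers are the closest to the present one, and $\rho\nu<1$ is the widest range known to us.

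In this paper we show that what obstructs explicit methods is the presence of negative approximate eigenvalues. Suppose that $M$ has none in $[-\nu,-1/\rho]$. This interval is empty when $\rho\nu<1$, and the condition also holds for many operators with arbitrarily large $\rho\nu$. We prove the following.

- If $\Omega\neq\emptyset$, (1.4) holds at every solution and $M$ is demiclosed at zero, then a modification of (1.2) converges strongly to $p=P_\Omega f(p)$ at a bounded cost per iteration (Theorem 3.1). The theorem of [18] is a special case of our analysis (Remark 3.1).
- Under (1.3), suitable parameters give a last-iterate residual $\varepsilon$ after $O(\varepsilon^{-1})$ evaluations, with no logarithm (Theorem 3.2).
- Strong convergence can be obtained without knowing any constant of the problem, if the cost per iteration may grow arbitrarily slowly (Theorem 3.3).

Theorem 5.1 complements these results with lower bounds for all deterministic methods.

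Several ingredients are known. The relative error test comes from Solodov and Svaiter [21], and was used without monotonicity in [8, 17]. Solving an equation by nested contractions is the method of continuity, used for monotone equations by Gaponenko [7]. The proof of the rate estimates consecutive differences, as in Sabach and Shtern [20], and reuses the previous residual, as anchored methods do [2, 11]. For linear equations, the role of a spectrum that surrounds the origin is classical [14].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The resolvents of $B$ are everywhere defined and nonexpansive. The projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad\forall x\in H,\ y\in C. \tag{2.1}$$

The operator $M$ is *demiclosed at zero* if $v_k\in Mx_k$, $x_k\rightharpoonup x$ and $v_k\to0$ imply $x\in\Omega$. This is automatic in finite dimension, because the graph of $M$ is closed.

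For $t\ge0$, define the *gap*
$$c(t)=\min\left\{\nu,\ \inf\left\{\frac{\|v-v'+t(x-x')\|}{\|x-x'\|}:\ v\in Mx,\ v'\in Mx',\ x\ne x'\right\}\right\}.$$
We call $-t$ an *approximate eigenvalue* of $M$ if $c(t)=0$. For a matrix this means that $-t$ is an eigenvalue. The truncation at $\nu$ is only a convenience. The triangle inequality and the bound $\langle v-v',x-x'\rangle\ge-\nu\|x-x'\|^2$ give
$$|c(t)-c(s)|\le|t-s|,\qquad c(t)\ge\min\{\nu,t-\nu\}. \tag{2.2}$$

We need three known results.

**Lemma 2.1** ([23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** (Bernstein; see [19]). *Every complex polynomial $Q$ of degree at most $D$ satisfies $|Q(\zeta)|\le(2|\zeta|+1)^D\max_{[-1,1]}|Q|$ for all $\zeta\in\mathbb C$.*

**Lemma 2.3** (Hadamard; see [15]). *Let $G:\mathbb R^d\to\mathbb R^d$ be of class $C^1$, with $G'(x)$ invertible and $\|G'(x)^{-1}\|\le L$ for all $x$. Then $G$ is a diffeomorphism onto $\mathbb R^d$ and $G^{-1}$ is $L$-Lipschitz.*

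## 3. Main results

When Tseng's step is too inaccurate, the method (1.2) shortens it. Under (1.4) the step has to stay long, so we improve the point at which $A$ is evaluated instead.

Given nodes $0\le s_0<s_1<\dots<s_m$ with $m\ge1$, define maps from $H\times H$ to $H$ by
$$\begin{aligned}
\Phi_m(x,b)&=J^B_{1/s_m}\big((b-Ax)/s_m\big),\\
\Psi_j(x,b)&=\Phi_j\big(x,\ b+(s_j-s_{j-1})x\big),\\
\Phi_{j-1}(x,b)&=\Psi_j\big(\Psi_j(x,b),b\big),\qquad j=m,\dots,1.
\end{aligned}\tag{3.1}$$
One evaluation of $\Phi_0$ consists of $2^m$ forward-backward steps.

Let $\lambda>0$, $\theta\in(0,1)$ and $z,\hat z\in H$. A point $u$ *passes the test* for $(z,\hat z)$ if $w=J^B_\lambda(z-\lambda Au)$ satisfies
$$\lambda\|Aw-Au\|\le\theta\min\{\|z-w\|,\|\hat z-w\|\}. \tag{3.2}$$

The *search of depth $k$* is the following procedure. For each integer $i$ with $|i|\le k$, take the nodes $s_j=(1+2^ij)/\lambda$, $0\le j\le k$. Apply $\Phi_0(\cdot,z/\lambda)$ to each of $z$ and $\hat z$, $k$ times in succession. The search *succeeds* if one of the $2(2k+1)$ resulting points passes the test, and it returns such a point. It uses at most
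$$N_k=2(2k+1)(k2^k+2)$$
values of $A$, and at most as many resolvents of $B$.

**Algorithm 3.1.** *Take $\lambda>0$, $\theta\in(0,1)$, $\mu_n\ge0$, and $\alpha_n,\delta_n\in(0,1)$, $\beta_n\ge0$ with $\alpha_n+\beta_n+\delta_n=1$. Let $x_0,x_1\in H$, $k_0=1$ and $\lambda_n\equiv\lambda$. For $n\ge1$ compute*
$$\begin{aligned}
z_n&=x_n+\mu_n(x_n-x_{n-1}),\\
w_n&=J^B_{\lambda_n}(z_n-\lambda_nAu_n),\\
y_n&=w_n-\lambda_n(Aw_n-Au_n),\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+\delta_ny_n.
\end{aligned}\tag{3.3}$$
*The point $u_n$ is found as follows. Put $\hat z_1=z_1$ and $\hat z_n=z_n-(z_{n-1}-y_{n-1})$ for $n\ge2$. Let $k_n$ be the first depth $k\ge k_{n-1}$ at which the search for $(z_n,\hat z_n)$ succeeds, and let $u_n$ be the point returned.*

We use the following assumptions.

- **(A1)** $A:H\to H$ is $\nu$-Lipschitz, with $\nu>0$.
- **(A2)** $B:H\to2^H$ is maximal monotone.
- **(A3)** $f:H\to H$ is a contraction with coefficient $\kappa\in[0,1)$.
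- **(A4)** $\Omega\ne\emptyset$, (1.4) holds at every $q\in\Omega$, and $M$ is demiclosed at zero.
- **(A5)** $M$ has no approximate eigenvalue in $[-\nu,-1/\rho]$. If $\rho\nu<1$, nothing is required.

A step $\lambda$ is called *admissible* if $\lambda>\rho$ and $c(t)>0$ for all $t\ge1/\lambda$. In that case (2.2) gives
$$c_\lambda:=\inf_{t\ge1/\lambda}c(t)\in(0,\nu].$$

The first lemma is the basis of the method. It uses no monotonicity property of $A$.

**Lemma 3.1.** *Assume (A1) and (A2). Let $s_m\ge4\nu$ and $s_j-s_{j-1}\le c(s_j)/5$ for $1\le j\le m$. Then, for $0\le j\le m$ and $b\in H$, the inclusion $b\in Mx+s_jx$ has a unique solution $R_jb$, and*
$$\|\Phi_j(x,b)-R_jb\|\le\tfrac14\|x-R_jb\|,\qquad\forall x\in H.$$

*Proof.* For $j=m$, the solutions are exactly the fixed points of $\Phi_m(\cdot,b)$. This map is a contraction with coefficient $\nu/s_m\le1/4$, so the claim holds.

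Suppose that the claim holds for some $j\ge1$, and put $h=s_j-s_{j-1}$. By the definition of the gap, $R_j$ is $1/c(s_j)$-Lipschitz. Hence $x\mapsto R_j(b+hx)$ is a contraction with coefficient $1/5$. Its fixed points are exactly the solutions of $b\in Mx+s_{j-1}x$, so there is a unique solution $\xi=R_{j-1}b$.

Let $x\in H$ and $\xi'=R_j(b+hx)$. Then $\|\xi'-\xi\|\le\frac15\|x-\xi\|$ and $\|x-\xi'\|\le\frac65\|x-\xi\|$. Therefore
$$\|\Psi_j(x,b)-\xi\|\le\tfrac14\|x-\xi'\|+\|\xi'-\xi\|\le\tfrac12\|x-\xi\|.$$
Applying this twice proves the claim for $j-1$. $\square$

**Lemma 3.2.** *Assume (A1), (A2) and (A5).*

*(i) Every $\lambda>\rho$ sufficiently close to $\rho$ is admissible. For admissible $\lambda$ and any $z\in H$, the inclusion $z\in\xi+\lambda M\xi$ has a unique solution $\xi$.*

*(ii) Under (A4), $\Omega$ is closed and convex.*

*(iii) If $M$ is $\rho$-cohypomonotone and $\Omega\ne\emptyset$, then (A4) holds and every $\lambda>\rho$ is admissible.*

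*Proof.* (i) If $\rho=0$, every $\lambda\in(0,1/\nu)$ is admissible by (2.2). If $\rho>0$, then $c>0$ on $[1/\rho,\infty)$ by (A5) and (2.2). By continuity, $c$ is also positive slightly to the left of $1/\rho$. For the second assertion, apply Lemma 3.1 with $s_0=1/\lambda$, spacing $c_\lambda/5$ and $b=z/\lambda$.

(ii) Let $C$ be the set of all $q\in H$ that satisfy (1.4). It is closed and convex, and it contains $\Omega$. Given $q\in C$, use (i) to write $q=\xi+\lambda v$ with $v\in M\xi$ and $\lambda>\rho$. Then (1.4) gives $-\lambda\|v\|^2\ge-\rho\|v\|^2$. Thus $v=0$ and $q\in\Omega$.

(iii) Inequality (1.4) follows from (1.3). Let $v_k\in Mx_k$, $x_k\rightharpoonup x$ and $v_k\to0$. Write $x=\xi+\lambda v$ as above. Passing to the limit in
$$\langle v_k-v,x_k-\xi\rangle\ge-\rho\|v_k-v\|^2$$
again gives $v=0$, so $x\in\Omega$.

Finally, suppose that $t>0$ and $c(t)=0$. Divide (1.3) by $\|x-x'\|^2$ and pass to the limit along a minimizing sequence for $c(t)$. This gives $-t\ge-\rho t^2$. Hence $\rho>0$ and $t\ge1/\rho$, which was excluded in (i). So $c>0$ on $(0,\infty)$. $\square$

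**Lemma 3.3.** *Assume (A1) and (A2), and let $\lambda$ be admissible. For all $z,\hat z\in H$, the search succeeds at every depth*
$$k\ge K(\lambda,\theta):=\left\lceil\max\left\{\frac{40\nu}{c_\lambda},\ |\log_2(\lambda c_\lambda)|+4,\ \log_4\frac{(1+\lambda\nu)^2}{\theta}\right\}\right\rceil.$$

*Proof.* Choose the integer $i$ with $c_\lambda/10<2^i/\lambda\le c_\lambda/5$. Then $|i|\le k$, and the corresponding nodes satisfy $s_k\ge kc_\lambda/10\ge4\nu$. Thus Lemma 3.1 applies.

Put $\xi=R_0(z/\lambda)$, $\ell=\lambda\nu$ and $r=\min\{\|z-\xi\|,\|\hat z-\xi\|\}$. One of the points $u$ produced by the search satisfies $\|u-\xi\|\le\epsilon r$, where $\epsilon=4^{-k}\le\theta/(1+\ell)^2$. Since $\xi=J^B_\lambda(z-\lambda A\xi)$, we have $\|w-\xi\|\le\ell\epsilon r$. Consequently,
$$\lambda\|Aw-Au\|\le\ell(1+\ell)\epsilon r,\qquad \min\{\|z-w\|,\|\hat z-w\|\}\ge(1-\ell\epsilon)r.$$
As $\ell(1+\ell)\epsilon+\theta\ell\epsilon\le(1+\ell)^2\epsilon\le\theta$, inequality (3.2) follows. $\square$

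The next lemma allows arbitrary points $u_n$ and variable steps $\lambda_n$.

**Lemma 3.4.** *Assume (A1)–(A5). Let $\lambda>0$ and $\theta\in(0,1)$ satisfy*
$$\chi:=\frac1{1+\theta}-\frac\rho\lambda>0. \tag{3.4}$$
*Let the sequences in (3.3) satisfy $\lambda_n\ge\lambda$ and $\|y_n-w_n\|\le\theta\|z_n-w_n\|$ for all large $n$. Suppose that*

- **(C1)** $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- **(C2)** $\alpha_n/\delta_n\to0$ *and* $\limsup\delta_n<2\chi$;
- **(C3)** $\mu_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

*Then $x_n\to p$, where $p$ is the unique point with $p=P_\Omega f(p)$.*

*Proof.* By Lemma 3.2(ii), $P_\Omega f$ is a well-defined contraction, so $p$ exists and is unique. Throughout the proof, $n$ is large.

Put $d_n=z_n-y_n$. The definition of $w_n$ gives $(z_n-w_n)/\lambda_n-Au_n\in Bw_n$, and hence
$$d_n/\lambda_n\in Mw_n. \tag{3.5}$$
From $\|d_n-(z_n-w_n)\|\le\theta\|z_n-w_n\|$ we obtain
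$$(1-\theta)\|z_n-w_n\|\le\|d_n\|\le(1+\theta)\|z_n-w_n\| \tag{3.6}$$
and
$$2\langle d_n,z_n-w_n\rangle\ge\|d_n\|^2+(1-\theta^2)\|z_n-w_n\|^2\ge\frac{2}{1+\theta}\|d_n\|^2.$$
By (1.4) and (3.5), $\langle d_n,w_n-p\rangle\ge-(\rho/\lambda)\|d_n\|^2$. Therefore
$$\langle d_n,z_n-p\rangle\ge\chi\|d_n\|^2. \tag{3.7}$$

Set
$$\tau_n=\frac{\delta_n}{1-\alpha_n},\qquad q_n=z_n-\tau_nd_n,\qquad f_n=f(x_n)-\frac{\beta_n}{\alpha_n}(z_n-x_n).$$
Then $x_{n+1}=(1-\alpha_n)q_n+\alpha_nf_n$, and $\|f_n-f(x_n)\|\le\epsilon_n:=\|z_n-x_n\|/\alpha_n\to0$. By (C1) and (C2), there is $\eta>0$ with $2\chi-\tau_n\ge\eta$. So (3.7) yields
$$\|q_n-p\|^2\le\|z_n-p\|^2-\eta\tau_n\|d_n\|^2. \tag{3.8}$$
In particular,
$$\|x_{n+1}-p\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n-p\|+\alpha_n\big(\|f(p)-p\|+2\epsilon_n\big).$$
Thus $\{x_n\}$, $\{z_n\}$ and $\{f_n\}$ are bounded.

We now use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, the convexity of the squared norm and (3.8):
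$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\big\|(1-\alpha_n)(q_n-p)+\alpha_n(f(x_n)-f(p))\big\|^2\\
&\qquad+2\alpha_n\langle f(p)-p+f_n-f(x_n),x_{n+1}-p\rangle\\
&\le\big(1-(1-\kappa^2)\alpha_n\big)\|x_n-p\|^2+\alpha_nb_n,
\end{aligned}$$
where
$$b_n=2\langle f(p)-p,x_{n+1}-p\rangle-\eta\frac{\delta_n}{\alpha_n}\|d_n\|^2+o(1).$$
By Lemma 2.1, it remains to show that $\limsup b_n\le0$.

Suppose instead that $b_{n_j}\ge b>0$ along a subsequence. We may assume that $x_{n_j+1}\rightharpoonup\bar x$. Since $\delta_n/\alpha_n\to\infty$, we have $d_{n_j}\to0$. The identity $x_{n+1}-z_n=\alpha_n(f_n-z_n)-\delta_nd_n$ and (3.6) then give $w_{n_j}\rightharpoonup\bar x$. By (3.5) and demiclosedness, $\bar x\in\Omega$. Now (2.1) gives
$$\limsup_j b_{n_j}\le2\langle f(p)-p,\bar x-p\rangle\le0,$$
a contradiction. $\square$

**Theorem 3.1.** *Assume (A1)–(A5). Let $\lambda$ be admissible, let $\theta\in(0,1)$ satisfy (3.4), and suppose that (C1)–(C3) hold. Then Algorithm 3.1 is well defined and $\{x_n\}$ converges strongly to $p=P_\Omega f(p)$. With $K=K(\lambda,\theta)$, the first $n$ iterations use at most $(n+K)N_K$ values of $A$ and at most as many resolvents of $B$.*

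*In particular, if $M$ is $\rho$-cohypomonotone, then (A4) may be replaced by $\Omega\ne\emptyset$, and any $\lambda>\rho$ may be used.*

*Proof.* By Lemma 3.3, each $k_n$ exists and $k_n\le K$. The first $n$ iterations contain $n$ successful searches and fewer than $K$ unsuccessful ones, which gives the count. The test (3.2) implies $\|y_n-w_n\|\le\theta\|z_n-w_n\|$, so Lemma 3.4 applies. The last assertion is Lemma 3.2(iii). $\square$

The second term of the minimum in (3.2) has not been used so far. It yields a rate.

**Theorem 3.2.** *Assume (A1)–(A3) and (A5). Let $M$ be $\rho$-cohypomonotone and $\Omega\ne\emptyset$. In Algorithm 3.1 take $\lambda>\rho$ and $\delta_n\equiv\delta$ with*
$$\delta<2\Big(1-\frac\rho\lambda\Big)-4\vartheta,\qquad\vartheta:=\frac\theta{1-\theta}.$$
*Let $\alpha_n=a/n$ for large $n$, where $a(1-\kappa)>2$, and choose $\mu_n$ so that $\mu_n\|x_n-x_{n-1}\|\le n^{-2}$. Then $x_n\to p=P_\Omega f(p)$ and*
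$$\operatorname{dist}(0,Aw_n+Bw_n)+\|x_n-w_n\|\le C/n,\qquad\forall n\ge1.$$
*The constant $C$ depends only on $\rho,\lambda,\theta,\delta,\kappa,\{\alpha_n\}$ and upper bounds for $\|x_1-p\|$ and $\|f(p)-p\|$. Hence a residual $\varepsilon$ is reached with $O(\varepsilon^{-1})$ evaluations.*

*Proof.* Since $1-2\vartheta\le1/(1+\theta)$, Theorem 3.1 applies. Put
$$D_n=z_n-z_{n-1},\qquad g_n=d_n-d_{n-1},\qquad e_n=y_n-w_n.$$
For $n\ge2$ we have $\hat z_n-w_n=g_n+e_n$, so (3.2) gives $\|e_n\|\le\vartheta\|g_n\|$. Also $D_n=(w_n-w_{n-1})+g_n+e_n-e_{n-1}$. By (1.3) and (3.5), for $n\ge3$,
$$\begin{aligned}
\langle g_n,D_n\rangle&\ge\Big(1-\frac\rho\lambda-\vartheta\Big)\|g_n\|^2-\vartheta\|g_n\|\|g_{n-1}\|\\
&\ge\Big(1-\frac\rho\lambda-\frac{3\vartheta}2\Big)\|g_n\|^2-\frac\vartheta2\|g_{n-1}\|^2.
\end{aligned}\tag{3.9}$$

Since $\|z_n-x_n\|\le n^{-2}$,
$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)z_n-\delta d_n+O(n^{-2}). \tag{3.10}$$
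Subtract two consecutive instances of (3.10), and use the boundedness of $\{z_n\}$ together with $\alpha_n-\alpha_{n-1}=O(n^{-2})$. This gives
$$D_{n+1}=(1-\alpha_n)(D_n-\tau_ng_n)+\alpha_nh_n,\qquad\|h_n\|\le\kappa\|D_n\|+C_1/n,$$
where $\tau_n=\delta/(1-\alpha_n)\to\delta$. Note that $\|h_n\|^2\le\kappa\|D_n\|^2+C_1^2/((1-\kappa)n^2)$. Convexity and (3.9) now yield
$$\|D_{n+1}\|^2+\delta\Big(2-\frac{2\rho}\lambda-3\vartheta-\tau_n\Big)\|g_n\|^2\le\big(1-(1-\kappa)\alpha_n\big)\|D_n\|^2+\delta\vartheta\|g_{n-1}\|^2+\frac{C_2}{n^3}.$$

Choose $\vartheta'$ with $\vartheta<\vartheta'<2-2\rho/\lambda-3\vartheta-\delta$. Put $\Gamma_n=\|D_n\|^2+\delta\vartheta'\|g_{n-1}\|^2$ and $a'=a(1-\kappa)>2$. There is $n_0>a'$ such that
$$\Gamma_{n+1}\le(1-a'/n)\Gamma_n+C_2n^{-3},\qquad\forall n\ge n_0.$$
Let $C_3=\max\{n_0^2\Gamma_{n_0},\,C_2/(a'-2)\}$. Since $n^{-2}-2n^{-3}\le(n+1)^{-2}$, induction gives $\Gamma_n\le C_3n^{-2}$ for $n\ge n_0$. Thus $\|D_n\|=O(1/n)$, and (3.10) gives $\|d_n\|=O(1/n)$. The estimate follows from (3.5) and (3.6).

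Finally, (3.7) holds here for every $n\ge1$, so $\|d_n\|\le\|z_n-p\|/\chi$. This bounds any fixed number of initial iterations in terms of the listed data. The thresholds and the remaining constants above depend only on the same data. $\square$

The search uses neither $\nu$ nor the gap, but the choice of $\lambda$, $\theta$ and $\delta_n$ in Theorem 3.1 requires information about $M$. The following variant requires none.

**Theorem 3.3.** *Assume (A1)–(A5), and fix any positive integers $k_n\to\infty$. At iteration $n$ of (3.3), run the search of depth $k_n$ for $(z_n,z_n)$, with $\theta_n=1/(k_n+1)$, for every step in $\{j/k_n:1\le j\le k_n^2\}$. Let $\lambda_n$ be the largest successful step and $u_n$ the corresponding point. If no step succeeds, put $\lambda_n=1$ and $u_n=z_n$. If (C1) and (C3) hold, $\delta_n\to0$ and $\alpha_n/\delta_n\to0$, then $x_n\to p=P_\Omega f(p)$.*

*Proof.* By Lemma 3.2(i), there is an interval $[\lambda',\lambda'']$ of admissible steps with $\lambda'<\lambda''$. On this interval $c_{\lambda''}\le c_\lambda\le\nu$. Hence $K(\lambda,\theta_n)\le C+\log_4(k_n+1)$, with $C$ independent of $\lambda$ and $n$. For large $n$ this bound is at most $k_n$, and the interval contains a grid point. Lemma 3.3 then gives $\lambda_n\ge\lambda'$.

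Fix $\theta\in(0,1)$ with $1/(1+\theta)>\rho/\lambda'$. Eventually $\theta_n\le\theta$, so Lemma 3.4 applies with $\lambda'$ and $\theta$. $\square$

**Remark 3.1.** Lemma 3.4 contains [18, Theorem 3.1]. If $A$ is monotone and $\Omega\neq\emptyset$, then (A4) and (A5) hold with $\rho=0$, and (1.2) is (3.3) with $u_n=z_n$. The steps in (1.2) decrease to a limit that is at least $\min\{\lambda_1,\theta/\nu\}$. Hence, for any $\theta'\in(\theta,1)$ and large $n$,
$$\|y_n-w_n\|\le\theta\frac{\lambda_n}{\lambda_{n+1}}\|z_n-w_n\|\le\theta'\|z_n-w_n\|.$$
Since $2/(1+\theta')>1$, condition (C2) follows from $\inf\delta_n>0$. The case $\beta_n=0$, which is excluded in [18], is also covered.

**Remark 3.2.** (a) The convergence and rate proofs use only the test (3.2), so the search may be replaced by a cheaper procedure when one is available. If $\rho<\lambda<1/\nu$, the map $u\mapsto J^B_\lambda(z-\lambda Au)$ is itself a contraction, as in [17]. By the proof of Lemma 3.3, it is then enough to apply it $\lceil\log(4/\theta)/(1-\lambda\nu)\rceil$ times to each of $z$ and $\hat z$.

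(b) Suppose that (A4) is replaced by (1.4) at a single solution $q$. Take $\lambda$ and $\theta$ as in Theorem 3.1, $\alpha_n=\mu_n=0$ and $\delta_n\equiv\delta<2\chi$. Lemma 3.3 is unaffected, and (3.7) holds with $q$ in place of $p$. Since $x_{n+1}=x_n-\delta d_n$, we get $\delta(2\chi-\delta)\sum\|d_n\|^2\le\|x_1-q\|^2$. Thus the $O(\varepsilon^{-2})$ best-iterate complexity also extends from $\rho\nu<1$ to (A5).

## 4. Applications

We give two classes of problems in which the hypotheses can be checked directly and $\rho\nu$ has no upper bound.

**4.1. Variational inequalities on product sets.** Let $H=H_1\times\dots\times H_N$ and $Bx=B_1x_1\times\dots\times B_Nx_N$, where each $B_i$ is maximal monotone. Normal cones $B_i$ give complementarity problems and the first-order conditions of Nash games. The operator $A=(A_1,\dots,A_N)$ is a *uniform P-function* with constant $\gamma>0$ if
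$$\max_i\langle A_ix-A_ix',x_i-x_i'\rangle\ge\gamma\|x-x'\|^2,\qquad\forall x,x'\in H.$$
This class includes all affine maps on $\mathbb R^N$ whose matrix has positive principal minors; see [5].

**Theorem 4.1.** *Let $B$ be as above and let $A$ be a $\nu$-Lipschitz uniform P-function with constant $\gamma$. Then (1.1) has a unique solution, $M$ is $1/\gamma$-cohypomonotone, and (A5) holds. Hence Theorems 3.1–3.3 apply with $\rho=1/\gamma$.*

*Proof.* Let $v\in Mx$, $v'\in Mx'$ and $t\ge0$. For a maximizing index $i$, the monotonicity of $B_i$ gives
$$\langle v_i-v_i'+t(x_i-x_i'),x_i-x_i'\rangle\ge\gamma\|x-x'\|^2.$$
Thus $\|v-v'+t(x-x')\|\ge\gamma\|x-x'\|$, and $c(t)\ge\min\{\nu,\gamma\}$. The case $t=0$ and the Cauchy–Schwarz inequality give (1.3) with $\rho=1/\gamma$. Existence and uniqueness follow from Lemma 3.1 with $s_0=0$ and $b=0$. $\square$

**4.2. Smooth equations and minimax problems.** Let $H=\mathbb R^d$ and $B=0$. A typical case is $A=(\nabla_x\varphi,-\nabla_y\varphi)$, where $\varphi$ need not be convex-concave. Here pointwise conditions on the Jacobian suffice.

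**Theorem 4.2.** *Let $A$ be $\nu$-Lipschitz and of class $C^1$, with $A^{-1}0\ne\emptyset$. Let $\rho\ge1/\nu$ and $\epsilon>0$. Suppose that, for every $x$,*
$$\langle A'(x)h,h\rangle\ge-\rho\|A'(x)h\|^2,\qquad\forall h\in\mathbb R^d,$$
*and that all complex eigenvalues of $A'(x)$ are at distance at least $\epsilon$ from $[-\nu,-1/\rho]$. Then $A$ is $\rho$-cohypomonotone and (A5) holds. Hence Theorems 3.1–3.3 apply.*

*Proof.* For $t\in[1/\rho,\nu]$ we have $|\det(A'(x)+tI)|\ge\epsilon^d$ and $\|A'(x)+tI\|\le2\nu$. Hence $\|(A'(x)+tI)^{-1}\|\le(2\nu)^{d-1}\epsilon^{-d}$. By Lemma 2.3, $A+tI$ has a Lipschitz inverse, so $c(t)>0$.

In particular, $G=I+\rho A$ is a diffeomorphism. The hypothesis says that $\langle A'(x)h,G'(x)h\rangle\ge0$ for all $x$ and $h$. Thus every Jacobian of $A\circ G^{-1}$ is monotone, and so is $A\circ G^{-1}$. This means that $\langle Ax-Ax',Gx-Gx'\rangle\ge0$, which is (1.3). $\square$

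## 5. Examples and lower bounds

The first example shows that the predictor $u_n$ is needed.

**Example 5.1.** Let $S$ be the cyclic shift of $\mathbb R^3$ and let $0<\epsilon<5/11$. On $\mathbb R^6$ take $B=0$ and $A=(I+4S)\oplus\epsilon(I+4S)$. This matrix is normal. Its eigenvalues are $5$, $-1\pm2\sqrt3\,i$ and their multiples by $\epsilon$. Hence $\nu=5$, and the smallest constant in (1.3) or (1.4) is $\rho=1/(13\epsilon)$. There is no negative eigenvalue, so Theorems 3.1–3.3 apply, although $\rho\nu\to\infty$ as $\epsilon\to0$.

Now run (1.2) with $f=0$, $\mu_n=0$, $\alpha_n\to0$ and $\inf\delta_n>0$. On an eigenvector with eigenvalue $\zeta$, step $n$ acts as multiplication by
$$1-\alpha_n+\delta_n(\lambda_n^2\zeta^2-\lambda_n\zeta).$$
The real part of $\lambda^2\zeta^2-\lambda\zeta$ is positive for $\zeta=5$ if $\lambda>1/5$. It is positive for $\zeta=\epsilon(-1+2\sqrt3\,i)$ if $0<\lambda<1/(11\epsilon)$. These ranges cover $(0,\infty)$. So, for every constant step, the iterates are unbounded for almost every $x_1$. The same holds for the adaptive rule in (1.2) whenever $\lambda_1<1/(11\epsilon)$.

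Next we show that neither (A5) nor the exponential dependence on the gap is an artifact of our method. An *$N$-evaluation method* is any deterministic procedure that evaluates $A$ at $N$ adaptively chosen points and then outputs a point $\hat x$.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, let $B=0$, and fix an $N$-evaluation method.*

*(i) For every $\sigma>0$ there is a $\sigma$-Lipschitz, $1/\sigma$-cohypomonotone affine operator $A$, with a zero of norm $1$ and no negative approximate eigenvalue other than $-\sigma$, such that $\|A\hat x\|\ge\|A0\|=\sigma$.*

*(ii) Let $0<\gamma\le1$ and $2N+2\le e^{1/\gamma}/12$. There is a $\sqrt2$-Lipschitz, $1/(2\gamma)$-cohypomonotone affine operator $A$, with $c(t)\ge\gamma$ for all $t\ge0$ and a zero of norm at most $1/\gamma$, such that $\|A0\|=1$ and $\|A\hat x\|\ge1/2$.*

*Proof.* Put $D=2N+2$. In each case we first construct a separable real Hilbert space $X$, an invertible bounded operator $T$ on $X$, and $b\in X$ such that
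$$\|P(T)b\|\ge r|P(0)|\quad\text{for all real polynomials $P$ of degree at most }D. \tag{5.1}$$
Here $r=\sigma$ in (i) and $r=1/2$ in (ii).

*The model for (i).* Take $X=\ell^2(\mathbb Z)$, $Te_j=\sigma e_{j+1}$ and $b=\sigma e_0$. The zeroth coordinate gives (5.1). Since $\|Tx\|=\sigma\|x\|$, we have $\langle Tx,x\rangle\ge-\|Tx\|^2/\sigma$ and $\|Tx+tx\|\ge|t-\sigma|\|x\|$. Also $T^{-1}b=e_{-1}$.

*The model for (ii).* For $P$ as in (5.1), put $L=\max_{s\in[-1,1]}|P(s+i\gamma)|$. On the rectangle $|\operatorname{Re}z|\le1$, $|\operatorname{Im}z|\le\gamma$, consider
$$G(z)=P(z)\exp\big(-\tfrac23\cosh(z/\gamma)\big).$$
Since $\cos1>1/2$, we have $\operatorname{Re}\cosh(z/\gamma)\ge\frac12\cosh(\operatorname{Re}z/\gamma)$ on this rectangle. As $P$ has real coefficients, $|G|\le L$ on both horizontal sides. On the vertical sides, Lemma 2.2 applied to $P(\cdot+i\gamma)$ gives $|P|\le7^DL\le e^{2D}L$. Hence on those sides
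$$|G|\le L\exp\big(2D-e^{1/\gamma}/6\big)\le L.$$
The maximum principle yields $|P(0)|\le e^{2/3}L\le2L$.

By the Hahn–Banach and Riesz theorems, there is a nonzero complex measure $m$ on $[-1,1]$ with $\|m\|\le2$ and $P(0)=\operatorname{Re}\int P(s+i\gamma)\,dm(s)$ for all such $P$. Put $\omega=|m|/\|m\|$. Let $X=L^2(\omega;\mathbb C)$, regarded as a real Hilbert space, let $T$ be multiplication by $s+i\gamma$, and let $b=1$. The Cauchy–Schwarz inequality gives (5.1). Moreover, for $|s|\le1$ and $t\ge0$,
$$|s+i\gamma|\le\sqrt2,\qquad|s+t+i\gamma|\ge\gamma,\qquad s\ge-\frac{s^2+\gamma^2}{2\gamma}.$$
So $x\mapsto Tx-b$ has the Lipschitz constant, gap, cohypomonotonicity and zero required in (ii).

*Reduction to (5.1).* We use a resisting oracle in the manner of Nemirovsky [12, 13]. Let $E_j=\operatorname{span}\{b,Tb,\dots,T^{j-1}b\}$. Then $\dim E_j=j$ for $j\le D$. Otherwise, cancelling a power of $T$ in a linear dependence would contradict (5.1).

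Start with any linear isometry $V:E_1\to H$. Suppose that $V$ is defined on $E_{2j-1}$ when the $j$th query $\xi_j$ is made. Extend $V$ isometrically to $E_{2j}$ so that $\xi_j\in VE_{2j}$, and then to $E_{2j+1}$. Answer the query with $V(TV^{-1}\xi_j-b)$. After $N$ queries, extend $V$ to $E_D$ so that $\hat x\in VE_D$, and finally to an isometry from $X$ into $H$.

The operator
$$Ax=V(TV^*x-b)+(x-VV^*x)$$
agrees with all the answers. It is the orthogonal sum of a copy of $x\mapsto Tx-b$ and an identity map, so it has the stated properties. Finally, $A\hat x=VP(T)b$ with $\deg P\le D$ and $P(0)=-1$. Thus $\|A\hat x\|\ge r$ by (5.1). $\square$

**Remark 5.1.** (a) Taking $\sigma\in[1/\rho,\nu]$ in (i) shows that no point can be omitted from the interval in (A5) if a uniform complexity bound is to hold. The same model defeats strong convergence of (3.3) with the searches of Section 3. For $Ax=Tx-b$, $B=0$, $f=0$ and $x_0=x_1=0$, all iterates lie in $\operatorname{span}\{e_j:j\ge0\}$, while the only solution is $e_{-1}$.

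(b) For the class in (ii), Lemma 3.1 applies with $s_0=0$, $b=0$, spacing $\gamma/5$ and $m=\lceil20\sqrt2/\gamma\rceil$. After $j$ applications of $\Phi_0(\cdot,0)$ to the origin, the residual is at most $\sqrt2\,4^{-j}/\gamma$. Hence the deterministic complexity of halving the residual on this class is $\exp(\Theta(1/\gamma))$ as $\gamma\to0$.

## 6. Conclusions

The strong convergence theorem of [18] extends to nonmonotone sums satisfying (A4) and (A5), once step reduction is replaced by a recursive predictor. For cohypomonotone sums with a zero, this covers the whole range $\rho\nu<1$ as well as problems with arbitrarily large $\rho\nu$, and it gives the residual rate $O(1/n)$ at a bounded cost per iteration. That cost is large when the gap is small, and we make no claim of practical efficiency in this regime. By Theorem 5.1, every deterministic method has exponential worst-case dependence on the reciprocal of the gap in infinite dimension.
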